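# The Critical Memory of Feature Learning under Temporal Nonstationarity: Acquisition, Tracking, and Rank Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory predicts when a complex model overtakes a simple one by balancing estimation variance against stale data. We show that models which must learn their features obey a different law. We study a weak signal carried by a drifting direction in $d$ dimensions, through a link whose first nonzero Hermite coefficient has order $k\ge3$. Let $N$ be the signal-to-noise ratio accumulated while the direction moves a unit distance. For models of near-linear size trained in one pass, we determine the critical memory $h^*$, the length of history needed to earn a constant share of the oracle $R^2$. Up to logarithmic factors in the boundaries, it is infinite for $N\ll d$ and polynomial for $N\gg d^{k/2}$. In between,

$$\log h^*=\widetilde\Theta\big(d\,(d/N)^{1/(k-2)}\big).$$

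Drift can therefore postpone a rank reversal by a factor exponential in a power of $d$ without preventing it. The lower bound uses no complexity assumption and covers every architecture and update rule. The matching algorithm takes linear time per observation and then tracks the signal at the minimax rate. A separate bound shows that low-degree batch refits fail in this regime on windows of every length.

## 1 Introduction

Forecasters facing drift choose a model and a training history together (Pesaran and Timmermann, 2007; Capponi et al., 2025). Song and Ding (2026) document that changing the history alone reverses the ranking of linear, tree-based, and neural models. They ask at which memory such a reversal occurs. We pursue two versions of this question for models that learn their features: (1) How much history does such a model need before it overtakes a simple baseline? (2) Can a better architecture or optimizer shorten the wait?

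Song and Ding compare a fixed advantage $\Delta_0$ of the complex model with a cost $\Delta V/h+\Delta Kh+\Delta Wh^2$ at memory $h$. Suppose these coefficients are nonnegative. The cost is nonincreasing at the first crossing, which forces $h\le2\Delta V/\Delta_0$ there. Under this law, drift either prevents the reversal or at most doubles its memory. **The law is derived for frozen features.** It transfers to a trained network only if the network stays close to a frozen surrogate, so it leaves out the problem of finding features before they move.

We address that problem in three steps. First, we prove a model-agnostic bound on the rate at which a learner of bounded size can locate a moving parameter. Second, we evaluate the bound for single-index models, the standard test case for feature learning, and match it with an algorithm. Third, we bound low-degree methods that have unrestricted access to their window.

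The main contributions are:

- **A phase diagram for the critical memory.** We identify three phases. In the middle phase, we determine $\log h^*$ up to logarithmic factors (Theorem 1).
- **An unconditional barrier created by drift.** A task that needs polynomially many observations without drift can need $\exp(d^{\Omega(1)})$ with drift, for every learner of a given size (Propositions 2 and 3).
- **A separation between refitting and continual training.** On the same data, warm-started gradient descent is minimax optimal, while one-pass refits on polynomial windows and low-degree refits on all windows fail (Propositions 3–6).

## 2 Related Work

**Learning under temporal variation.** Adaptive windows attain near-optimal statistical guarantees under unknown drift (Mazzetto and Upfal, 2023; Huang and Wang, 2023). Bounds for empirical risk minimization cover rich classes, including neural networks (Capponi et al., 2025; Brock and Nagler, 2026). Sharan et al. (2018) show that short windows are statistically sufficient for predicting hidden Markov processes. These guarantees do not limit the resources used to find the fit. Stochastic gradient methods track strongly convex objectives (Cutler et al., 2023), and our tracking step is a local version of that argument.

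**Feature learning without drift.** Online SGD learns a single-index model from about $d^{k-1}$ samples (Ben Arous et al., 2021). Smoothing and partial traces reduce this to $d^{k/2}$, which matches statistical-query and low-degree lower bounds (Damian et al., 2023, 2024). Our search routine uses tensor power steps (Richard and Montanari, 2014) and partial traces (Hopkins et al., 2016; Anandkumar et al., 2017). Ben Arous et al. (2020) prove stretched-exponential escape times for Langevin dynamics in static tensor PCA. We obtain such a barrier for every update rule.

**Learning with bounded storage.** Proposition 2 builds on the truncation and high-moment progress argument of Raz (2017) and Garg et al. (2018). Garg et al. (2021) showed that weak signals strengthen such bounds. The closest result is due to Dudeja and Hsu (2024). They prove polynomial tradeoffs among samples, passes, and storage for static tensor PCA and weak-signal non-Gaussian component analysis. Our new step is to renew the progress argument after each mixing time. Combined with a sharp moment estimate, this turns a polynomial tradeoff into a stretched-exponential waiting time with the correct exponent.

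**Low-degree estimation.** Proposition 6 starts from the cumulant bound of Schramm and Wein (2022). We control the cumulants by an inductive cluster expansion in the style of Dobrushin (1996), which makes the bound uniform in the window length.

## 3 Critical Memory and Model Size

We state the phase diagram (Section 3.1), its lower bound (Section 3.2), its upper bound (Section 3.3), and the bound for batch refits (Section 3.4). Appendix A contains all proofs.

### 3.1 Drifting features and the phase diagram

At date $t$ we observe $z_t=(x_t,y_t)$, where $x_t\sim N(0,I_d)$, $y_t\in\{-1,1\}$, and

$$\operatorname E[y_t\mid x_t]=\lambda\,\sigma(\langle w_t,x_t\rangle),\qquad \|w_t\|=1,\qquad \|w_{t+1}-w_t\|\le\delta. \tag{1}$$

The path $(w_t)$ is unknown and fixed in advance. Observations are independent given the path. The amplitude $\lambda\in(0,1/2]$, the drift speed $\delta\in(0,1]$, and the Lipschitz link $\sigma:\mathbb R\to[-1,1]$ are known.

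Let $\xi\sim N(0,1)$, and let $\mathrm{He}_j$ be the Hermite polynomials. We assume that, for some $k\ge3$,

$$\operatorname E[\sigma(\xi)\mathrm{He}_j(\xi)]=0\quad(0\le j<k),\qquad \gamma:=\operatorname E[\sigma(\xi)\mathrm{He}_k(\xi)]\ne0.$$

For example, $\sigma(u)\propto2\sin u-e^{3/2}\sin2u$ has $k=3$. The signal-to-noise ratio accumulated over $1/\delta$ dates is

$$N=\lambda^2/\delta .$$

A forecast $f$ trained on $z_1,\dots,z_h$ has memory $h$. Its score against the zero forecast is $R^2=1-\operatorname E(y_{h+1}-f(x_{h+1}))^2$. The oracle score is $R_*^2=\lambda^2\operatorname E\sigma(\xi)^2$.

**Learners.** An *$s$-bit learner* keeps a state $M_t$ in a set of size at most $2^s$. The initial state is independent of the path and the data. After seeing $z_t$, the learner draws $M_{t+1}$ from an arbitrary kernel $K_t(\cdot\mid M_t,z_t)$. Its forecast is an arbitrary square-integrable function $f_{M_{h+1}}$. Computation is unrestricted. This covers any continually trained model whose weights, optimizer state, and replay buffer fit in $s$ bits.

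The *critical memory* $h^*$ is the least $h$ for which some $s$-bit learner has $R^2\ge R_*^2/2$ on every path satisfying (1). It is the earliest memory at which a learner is guaranteed to catch a baseline earning half the oracle score. Any fixed share in $(0,1)$ gives the same results.

Throughout, $d$ is sufficiently large and $a>0$ is fixed. Positive constants $c,C$ depend only on $\sigma$ and $a$. The symbol $\widetilde\Theta$ hides powers of $\log d$.

**Theorem 1 (phase diagram).** Let $s=\lfloor d\log^2d\rfloor$, $\lambda\le\log^{-3}d$, and $\delta\ge d^{-a}$.

1. If $N\le cd$, then $h^*=\infty$.
2. If $d\log^7d\le N\le d^{k/2}/\log^3d$, then $\log h^*\ge c\sqrt d$ and
$$\boxed{\ \log h^*=\widetilde\Theta\Big(d\,(d/N)^{1/(k-2)}\Big).\ } \tag{2}$$
3. If $N\ge d^{k/2}\log^7d$, then $h^*=\widetilde\Theta(d^{k/2}/\lambda^2)$.

**Near $N=d^{k/2}$, a polylogarithmic increase in drift speed raises the critical memory from polynomial to at least $e^{c\sqrt d}$.** Faster drift lengthens it further. For $k=4$ and $N=d^{3/2}$, it is $\exp(\widetilde\Theta(d^{3/4}))$.

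The middle phase is not caused by a lack of information. Exhaustive search over a stored window of $Cd/\lambda^2$ observations already earns half the oracle score (Remark A.5).

### 3.2 A model-agnostic barrier

Let $(\theta_t)$ be any Markov chain with marginal laws $\pi_t$. Given the chain, the observations are independent, and $z_t$ has density $1+\Delta_t(\theta_t,\cdot)$ with respect to a fixed law $Q$, where $|\Delta_t|\le1$. For $\ell\ge2$, set $q=12+2s/\ell$ and

$$\Gamma=\sup_{t,\nu}\ \log\Big\|1+\int\Delta_t(\theta,\cdot)\,\nu(d\theta)\Big\|_{L^q(Q)} .$$

The supremum runs over nonnegative measures $\nu\le e^{10\ell}\pi_t$ of mass at most one. Thus $\Gamma$ measures the value of one observation to a learner that knows $O(\ell)$ nats about $\theta_t$.

**Proposition 2 (acquisition barrier).** Let $\tau\ge1$ be an integer with $\tau\Gamma\le\ell/2$. Suppose that, for every $t$, the conditional law of $\theta_{t+\tau}$ given $\theta_t$ is at most $e^\ell\pi_{t+\tau}$. Take any $s$-bit learner, any $h\ge1$, and any sets $B_m$ with $\pi_{h+1}(B_m)\le e^{-6\ell}$. Then

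$$\boxed{\ \Pr(\theta_{h+1}\in B_{M_{h+1}})\le6h\,e^{-\ell}.\ } \tag{3}$$

The hypothesis concerns a single mixing time, while the conclusion is informative for histories of length up to order $e^\ell$.

**Proposition 3 (barrier for feature learners).** In model (1), let $s\ge d$, $\lambda s\le cd$, and $d^2\le sN\le cd^{k/2+1}$. There is a constant $c_1>0$ such that

$$\ell=c_1\big(d^k/(sN)\big)^{1/(k-2)}$$

is at least $\sqrt d$ and has the following property. For every $s$-bit learner and every $h\ge1$, some path gives

$$R^2/R_*^2\le C(\ell/d)^k+6h\,e^{-\ell}. \tag{4}$$

The size $s$ may be a higher power of $d$ when the signal is weak enough. The proof bounds the cosine between forecast and target, which Song and Ding call alignment. Hence rescaling the forecast cannot help.

### 3.3 Acquisition and tracking

The following heuristic explains the exponent. A power step on $1/\delta$ observations multiplies a small overlap $\rho=\langle u,w_t\rangle$ by about $\rho^{k-2}\sqrt{N/d}$. The overlap therefore grows once $\rho^2\gtrsim(d/N)^{1/(k-2)}$. A random start has that overlap with probability $e^{-\Theta(d\rho^2)}$. A long history supplies independent attempts, and gradient descent carries one success forward to the present.

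Define $\ell_+=Cd\,(d\log^6d/N)^{1/(k-2)}$ if $N<d^{k/2}\log^7d$, and $\ell_+=C$ otherwise.

**Proposition 4 (matching learner).** Let $\delta\ge d^{-a}$ and $N\ge d\log^7d$. There is a learner with $O(d\log d)$ bits and $O(d)$ arithmetic operations per observation that satisfies

$$R^2/R_*^2\ge1-C(d/N)^{2/3} \tag{5}$$

on every path and for every $h\ge3\delta^{-1}e^{\ell_+}\log N$. Moreover, minibatch SGD started within distance $c$ of $w_1$ satisfies (5) for all $1/\delta\le h\le e^{d/2}$.

**Proposition 5 (statistical limits).** Fix any $h$ and any forecaster, with no limit on storage. Some path gives $R^2/R_*^2\le C(N+1)/d$. If $N\ge d$, some path gives $R^2/R_*^2\le1-c(d/N)^{2/3}$.

Thus the rate in (5) is minimax optimal. **The usual variance–drift balance sets the accuracy after the reversal, while (2) sets its date.**

### 3.4 Batch refits and frozen surrogates

A *degree-$D$ forecast* is a polynomial of degree at most $D$ in $y_1,\dots,y_h$. Its coefficients are arbitrary square-integrable functions of $x_1,\dots,x_{h+1}$. Degree one already contains ridge regression on label-independent features, kernel regression, and boosting with fixed splits, under any prescribed weighting of the past.

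**Proposition 6 (failure on every window).** Suppose $D\ge1$ and $N D^{\max\{1,\,k/2-1\}}\le cd^{k/2}$. For every $h$ and every degree-$D$ forecast, some path gives

$$R^2/R_*^2\le Cd^{-k/2}. \tag{6}$$

This bound needs neither bounded storage nor a vanishing amplitude. Together, (5) and (6) show that the gap between a trained model and every label-independent frozen surrogate can be almost the entire signal.

## 4 Conclusion

A model that learns its features must first acquire them and then track them. Under drift, tracking needs $N\gg d$, while prompt acquisition by a near-linear-size learner needs $N\gg d^{k/2}$. Between these boundaries the reversal still occurs, at the memory given by (2).

**Computational implications.** In the middle phase, trained weights hold information that the same learner cannot recover by one pass over any polynomial window. Benchmarks that reinitialize at each refit can therefore rank models differently from deployments that keep their weights.

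**Limitations and future work.** Theorem 1 assumes Gaussian covariates, a known link, one pass, and an amplitude that vanishes at least polylogarithmically. We do not know whether the dependence on $s$ in Proposition 3 is sharp beyond near-linear size. Proposition 6 covers polynomials and does not prove hardness for all polynomial-time algorithms. We make no empirical claim about which phase financial data occupy.

## AI Use Statement

An AI system produced this manuscript, including its proofs.

## A Theoretical Results and Proofs

Sections A.1–A.4 follow the order of Sections 3.1–3.4.

### A.1 The link, the hard path, and the phase diagram

Write $\sigma_w(x)=\sigma(\langle w,x\rangle)$. Norms and inner products of functions refer to $N(0,I_d)$, and $\mathsf U$ is the uniform law on the sphere. With $\widehat\sigma_j$ the normalized Hermite coefficients,

$$\langle\sigma_u,\sigma_w\rangle=\Phi(\langle u,w\rangle),\qquad\Phi(\rho)=\sum_{j\ge k}\widehat\sigma_j^2\rho^j,\qquad|\Phi(\rho)|\le|\rho|^k .$$

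Since $\Phi'(1)=\operatorname E\sigma'(\xi)^2<\infty$, the derivative $\Phi'$ is continuous on $[-1,1]$. Also

$$\Phi(1)\|u-w\|^2\le\|\sigma_u-\sigma_w\|_2^2\le\Phi'(1)\|u-w\|^2, \tag{7}$$

where the left inequality requires $\langle u,w\rangle\ge0$. At direction $w$, a fixed forecast $f$ has score

$$2\lambda\langle f,\sigma_w\rangle-\|f\|_2^2=R_*^2-\|f-\lambda\sigma_w\|_2^2\le\lambda^2\big\langle f/\|f\|_2,\sigma_w\big\rangle_+^2, \tag{8}$$

with $0/0=0$.

**The anchor path.** Let $\tau_0=\lceil4/\delta\rceil$, and let $v_1,v_2,\dots$ be independent with law $\mathsf U$. Put $w_{h+1-j\tau_0}=v_{j+1}$ for $j\ge0$, and interpolate along geodesics at constant speed. This path satisfies (1), and each $w_t$ is uniform by rotation invariance. Block $I_b$ consists of the training dates in $[h+1-b\tau_0,\ h+1-(b-1)\tau_0)$. On it, the path depends only on $(v_b,v_{b+1})$. An upper bound on the average score over this random path holds for at least one fixed path.

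**Proof of Theorem 1.** Part 1 follows from Proposition 5.

In part 2, Proposition 3 applies with $\ell\ge\sqrt d$ and

$$\ell\asymp d\,\big(d/(N\log^2d)\big)^{1/(k-2)}=o(d).$$

Hence $h^*\ge e^\ell/24$. Proposition 4 gives $\log h^*\le\ell_++O(\log d)$.

In part 3, apply Proposition 4 with the larger speed $\delta'=\lambda^2/(d^{k/2}\log^7d)$. This gives $h^*\le Cd^{k/2}\lambda^{-2}\log^8d$. Corollary A.2 gives $h^*\ge cd^{k/2}\lambda^{-2}\log^{-2}d$, because such memories are at most $d^a$ and so $he^{-\sqrt d}=o(1)$. ∎

### A.2 The acquisition barrier

**Proof of Proposition 2.** The pair $(M_t,\theta_t)$ is a Markov chain. We delete part of its mass at each step. Let $\mu_t(m,\theta)$ be the density of the surviving mass with respect to counting measure times $\pi_t$. Let $\widetilde\mu_{t+1}$ be the density after one transition from $\mu_t$, before deletion.

*Step 1: epochs.* Consider epochs $[t_0,t_0+\tau]$ with $t_0=1,1+\tau,\dots$. At the start of each, we maintain a probability vector $p_{t_0}$ such that

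$$\mu_{t_0}(m,\theta)\le2e^{3\ell}p_{t_0}(m),\qquad\int\mu_{t_0}(m,\cdot)\,d\pi_{t_0}\le2p_{t_0}(m). \tag{9}$$

For $t_0=1$, take the law of $M_1$. Within an epoch, let $p_t$ be the law of the state when the learner starts from $p_{t_0}$ and receives independent draws from $Q$. For $t_0<T\le t_0+\tau$, define

$$\mu_T=\widetilde\mu_T\,\mathbf 1\{\widetilde\mu_T\le L_Tp_T\},\qquad L_T=\begin{cases}e^{5\ell},&T<t_0+\tau,\\ e^{3\ell},&T=t_0+\tau.\end{cases}$$

Then $\mu_t\le e^{5\ell}p_t$ throughout. Since $1+\Delta_t\le2$, also $\widetilde\mu_T\le2e^{5\ell}p_T$. In particular, we may ignore states with $p_t(m)=0$.

At the end of the epoch, average $p_{t_0+\tau}$ with the true law of $M_{t_0+\tau}$. This average satisfies (9) for the next epoch. It remains to bound the mass deleted at a date $T$.

*Step 2: light states.* Call a state $v$ light if $p_T(v)<2^{-s}e^{-6\ell}$. The total $\widetilde\mu_T$-mass of the light states is at most $2e^{5\ell}e^{-6\ell}=2e^{-\ell}$.

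*Step 3: other states.* Fix a state $v$ that is not light. Define

$$G=\{\theta:\widetilde\mu_T(v,\theta)>L_Tp_T(v)\},\qquad g_T=\frac{\mathbf 1_G}{\max\{\pi_T(G),1/L_T\}},$$

and $g_t(\theta)=\operatorname E[g_T(\theta_T)\mid\theta_t=\theta]$. Then $0\le g_t\le e^{5\ell}$ and $\int g_t\,d\pi_t\le1$. For $t_0\le t<T$, put

$$u_t(m)=\frac{\int\mu_t(m,\cdot)g_t\,d\pi_t}{p_t(m)},\qquad d\nu_{t,m}=\frac{\mu_t(m,\cdot)g_t\,d\pi_t}{p_t(m)(1+u_t(m))}.$$

Define $u_T$ in the same way from $\widetilde\mu_T$. Each $\nu_{t,m}$ has mass at most one and is at most $e^{10\ell}\pi_t$. Deletion only lowers $u_{t+1}$, so one transition gives

$$p_{t+1}(m')\big(1+u_{t+1}(m')\big)\le\sum_m\int p_t(m)K_t(m'\mid m,z)\big(1+u_t(m)\big)\Big(1+\int\Delta_t(\theta,z)\,\nu_{t,m}(d\theta)\Big)Q(dz).$$

After division by $p_{t+1}(m')$, the right side is a conditional expectation given $m'$, under a law in which $m\sim p_t$ and $z\sim Q$ are independent. Conditional expectation contracts $L^q$. Hence

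$$\|1+u_{t+1}\|_{L^q(p_{t+1})}\le e^\Gamma\,\|1+u_t\|_{L^q(p_t)}. \tag{10}$$

The first part of (9) gives $u_{t_0}\le2e^{3\ell}$. If $T=t_0+\tau$, the mixing hypothesis gives $g_{t_0}\le e^\ell$, and the second part of (9) gives $u_{t_0}\le2e^\ell$. In both cases $1+u_{t_0}\le3e^{-2\ell}L_T$.

The choice of $q$ ensures $p_T(v)^{-1/q}\le e^{\ell/2}$. Iterating (10), with $\Gamma\ge0$, gives

$$u_T(v)\le p_T(v)^{-1/q}\,e^{\tau\Gamma}\cdot3e^{-2\ell}L_T\le3e^{-\ell}L_T<L_T .$$

If $\pi_T(G)\ge1/L_T$, the definition of $G$ would force $u_T(v)\ge L_T$. Therefore $g_T=L_T\mathbf 1_G$. The mass deleted at $v$ is thus $p_T(v)u_T(v)/L_T\le3e^{-\ell}p_T(v)$.

*Step 4: conclusion.* Each step deletes mass at most $5e^{-\ell}$. The surviving mass of the event in (3) is at most

$$\sum_me^{5\ell}p_{h+1}(m)\,\pi_{h+1}(B_m)\le e^{-\ell}.$$

The event therefore has probability at most $(5h+1)e^{-\ell}$. ∎

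**Lemma A.1 (moments of a diffuse mixture).** Let $\ell\ge\sqrt d$, and let $\nu\le e^{10\ell}\mathsf U$ be a nonnegative measure of mass at most one. Then $F=\int\sigma_w\,\nu(dw)$ satisfies

$$\|F\|_r\le(Cr\ell/d)^{k/2}\quad\text{for all even }r\ge2, \tag{11}$$

$$\log\operatorname E\cosh(bF)\le Cb^2(\ell/d)^k\quad\text{for }0\le b\le cd/\ell. \tag{12}$$

**Proof.** Adding a multiple of $\mathsf U$ completes $\nu$ to a probability measure. By the triangle inequality, it suffices to prove (11) for probability measures $\nu\le e^{11\ell}\mathsf U$.

*Step 1: overlaps.* Put $\varphi(g)=(d\nu/d\mathsf U)(g/\|g\|)$. Let $g,g'$ be standard Gaussian vectors with correlation $\rho\in[0,1/2]$. Gaussian hypercontractivity (Nelson, 1973) states that $\operatorname E[f_1(g)f_2(g')]\le\|f_1\|_{1+\rho}\|f_2\|_{1+\rho}$. Since $\operatorname E\varphi=1$, it gives

$$\operatorname E[\varphi(g)\varphi(\pm g')]\le\|\varphi\|_\infty^{2\rho}\le e^{22\ell\rho}.$$

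Let $w,w'\sim\nu$, and let $\chi,\chi'$ be norms of standard Gaussian vectors, all independent. Writing out the joint density of $(g,g')$, the left side equals

$$(1-\rho^2)^{-d/2}\operatorname E\exp\frac{\pm2\rho\chi\chi'\langle w,w'\rangle-\rho^2(\chi^2+\chi'^2)}{2(1-\rho^2)} .$$

Drop the prefactor and apply Jensen's inequality to $\chi,\chi'$. Using $(\operatorname E\chi)^2\ge d/2$ and Markov's inequality, we get, for $u>0$,

$$\Pr(|\langle w,w'\rangle|>u)\le2\exp(-\rho du/2+22\ell\rho+2\rho^2d).$$

For $88\ell/d\le u\le1$, the choice $\rho=u/16$ bounds this by $2e^{-du^2/128}$. Since $d\ge(d/\ell)^2$, integrating the tail gives

$$\operatorname E\exp(\langle w,w'\rangle^2/\beta^2)\le2,\qquad\beta=C\ell/d. \tag{13}$$

*Step 2: products.* Let unit vectors $w_1,\dots,w_r$ have Gram matrix $I+H$, and put $\epsilon=2\|H\|_F$. We claim that

$$\Big|\operatorname E_x\prod_i\sigma_{w_i}(x)\Big|\le2\epsilon^{kr/2}. \tag{14}$$

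This is clear for $\epsilon=0$ or $\epsilon\ge1$. Otherwise, $(\langle w_i,x\rangle)_i$ has the law of $\sqrt{1-\epsilon}\,\zeta+\sqrt\epsilon\,\eta$, with independent $\zeta\sim N(0,I)$ and $\eta\sim N(0,I+H/\epsilon)$.

Averaging over $\zeta$ leaves $\operatorname E\prod_i\psi(\eta_i)$, where $\psi(u)=\operatorname E\sigma(\sqrt{1-\epsilon}\,\xi+\sqrt\epsilon\,u)$ and $\|\psi\|_2^2=\Phi(\epsilon)\le\epsilon^k$. The density of $\eta$ relative to $N(0,I)$ has squared $L^2$ norm

$$\det(I-H^2/\epsilon^2)^{-1/2}\le(3/4)^{-1/2}.$$

Cauchy–Schwarz proves (14).

*Step 3: moments.* Draw $w_1,\dots,w_r$ independently from $\nu$, with $r$ even. The pairs $i<j$ split into $r-1$ perfect matchings, and overlaps within a matching are independent. The variable $Y=\|H\|_F^2/(2r-2)$ is the average over matchings of their sums of squared overlaps. By (13) and convexity, $\operatorname Ee^{Y/\beta^2}\le2^{r/2}$. Thus $\operatorname EY^p\le2^{r/2}(p\beta^2)^p$ for $p>0$. With $p=kr/4$, (14) gives

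$$\operatorname EF^r\le2\operatorname E(8rY)^{kr/4}\le(Cr\beta)^{kr/2}.$$

This proves (11).

Since $|F|\le1$ and $k\ge2$, (11) also implies $\|F\|_r\le Cr\ell/d$. Hence $\operatorname EF^r\le(Cr\ell/d)^{k+r-2}$. Using $r!\ge(r/e)^r$,

$$\operatorname E\cosh(bF)-1\le b^2(C\ell/d)^k\sum_{r=2,4,\dots}r^{k-2}e^r(Cb\ell/d)^{r-2}.$$

The series is bounded for $b\le cd/\ell$, which proves (12). ∎

**Proof of Proposition 3.** Use the anchor path, and let $\theta_t$ be the pair of anchors of the current segment. (Add an independent anchor $v_0$ for the segment that starts at $h+1$.) This is a Markov chain. For $\tau=2\tau_0\le10/\delta$, the pairs $\theta_t$ and $\theta_{t+\tau}$ are independent.

Let $Q$ make $y$ a fair coin independent of $x$, so that $\Delta_t=\lambda y\sigma_{w_t}(x)$. A measure below $e^{10\ell}\pi_t$ induces a measure for $w_t$ below $e^{10\ell}\mathsf U$.

For $\sqrt d\le\ell\le d\le s$, we have $q\le14s/\ell$. The condition $\lambda s\le cd$ then permits $b=q\lambda$ in (12). Since $\operatorname E_Q(1+\lambda yF)^q\le\operatorname E\cosh(q\lambda F)$,

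$$\Gamma\le C\lambda^2(s/\ell)(\ell/d)^k. \tag{15}$$

Thus $\tau\Gamma\le\ell/2$ once $c_1\le1$ is small enough. The bounds on $sN$, with $c$ chosen after $c_1$, ensure $\sqrt d\le\ell\le d$.

Let $b_0=(2C\ell/d)^{k/2}$ be the bound (11) for $r=2$, and put

$$B_m=\{w:\langle f_m,\sigma_w\rangle>b_0\|f_m\|_2\}.$$

If $\mathsf U(B_m)>e^{-6\ell}$, then $\nu=\mathsf U(\cdot\mid B_m)$ would give $\|F\|_2>b_0$, contradicting (11). So (3) applies to the event $w_{h+1}\in B_{M_{h+1}}$. By (8), the score is at most $\lambda^2b_0^2$ off this event and at most $R_*^2$ on it. This proves (4). ∎

**Corollary A.2 (constant paths).** Let $s\ge d$, $\lambda s\le cd$, and $1\le h\le cd^{k/2+1}/(s\lambda^2)$. Every $s$-bit learner has $R^2/R_*^2\le Cd^{-k/2}+6he^{-\sqrt d}$ on some constant path.

**Proof.** Repeat the last proof with $\ell=\sqrt d$ and $\tau=h+1$. Take for $\theta_t$ a uniform direction that is redrawn after every $\tau$ dates. By (15), $\tau\Gamma\le\ell/2$. The path is constant through date $h+1$. ∎

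### A.3 Acquisition, tracking, and statistical limits

Under the hypotheses of Proposition 4, set

$$\Lambda=\log d,\quad n=\Big\lfloor\frac1{\delta\Lambda^3}\Big\rfloor,\quad\omega=\Lambda^3\sqrt{\frac dN},\quad\varepsilon=\Big(\frac dN\Big)^{1/3},\quad n_1=\Big\lceil\frac\varepsilon\delta\Big\rceil .$$

Then $\omega=o(1)$, $\varepsilon=o(1)$, and $\ell_+=o(d)$. We fix a path and first work in exact arithmetic.

**Lemma A.3 (search).** A routine using $O(\Lambda)$ batches of size $n$ outputs a unit vector within $o(1)$ of the current direction with probability at least $e^{-\ell_+}$.

**Proof.** The path has length $o(1)$ during the search. Let $\rho(u)=\min_t\langle u,w_t\rangle$, with the minimum over all dates of the search.

*One step.* The Hermite tensor $\mathbf H_k(x)=(-1)^ke^{\|x\|^2/2}\nabla^ke^{-\|x\|^2/2}$ satisfies

$$\operatorname E[\sigma_w(x)\mathbf H_k(x)]=\gamma w^{\otimes k},\qquad\operatorname E\langle\mathbf H_k(x),B\rangle^2\le k!\,\|B\|_F^2 .$$

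Given a tensor $A$ of order $k-1$ with $\|A\|_F=1$, use a fresh batch to compute

$$V=\frac1{n\lambda\gamma}\sum_ty_t\mathbf H_k(x_t)[A],\qquad u'=V/\|V\|.$$

Then $V=n^{-1}\sum_t\alpha_tw_t+\zeta$, where $\alpha_t=\langle A,w_t^{\otimes(k-1)}\rangle$. The noise satisfies $\operatorname E\langle\zeta,v\rangle^2\le C\|v\|^2/(n\lambda^2)$ for each fixed $v$.

Sum over the increments of the path and apply Minkowski's inequality. This gives $\operatorname E\max_t\langle\zeta,w_t\rangle^2\le C/(n\lambda^2)$. Hence, with probability $1-O(\Lambda^{-3})$,

$$\|\zeta\|\le\omega,\qquad\max_t|\langle\zeta,w_t\rangle|\le\omega/\sqrt d .$$

Given any starting vector, these bounds hold in all batches with probability $1-o(1)$.

Suppose all $\alpha_t\ge\alpha\ge4\omega/\sqrt d$, and let $\bar\alpha$ be their batch mean. Then $\langle V,w_t\rangle\ge\bar\alpha/2$ and $\|V\|\le\bar\alpha+\omega$. Therefore

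$$\rho(u')\ge\tfrac14\min\{1,\alpha/\omega\}. \tag{16}$$

*Power steps.* Put $\rho_0=\max\{(8\omega)^{1/(k-2)},d^{-1/2}\}=o(1)$, and take $A=u^{\otimes(k-1)}$. If $\rho(u)\ge\rho_0$, then $\alpha=\rho(u)^{k-1}\ge8\omega\rho(u)$. By (16), $\rho(u')\ge\min\{1/4,2\rho(u)\}$. After $\lceil\log_2d\rceil$ steps, $\rho(u)\ge1/4$. In one more step, $V/\bar\alpha$ is a convex combination of the $w_t$ plus $O(\omega)$. This gives the required accuracy.

*Initialization.* Let $u\sim\mathsf U$, let $w$ be the first direction of the search, and let $d^{-1/2}\le\rho\le1/4$. The spherical marginal density gives $\Pr(\langle u,w\rangle\ge2\rho)\ge e^{-Cd\rho^2}$. Given this overlap, the component $u^\perp$ orthogonal to $w$ is isotropic in $w^\perp$. Summing increments gives $\operatorname E\max_t|\langle u^\perp,w_t\rangle|=o(d^{-1/2})$. Thus

$$\Pr(\rho(u)\ge\rho)\ge\tfrac12e^{-Cd\rho^2}. \tag{17}$$

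If $N<d^{k/2}\Lambda^7$, take $\rho=\rho_0$ in (17). This proves the lemma in that case.

Otherwise $8\omega\le d^{-(k-2)/4}$ and $\rho_0\le d^{-1/4}$. We then precede the power steps by partial-trace steps.

- For odd $k$, take $A=(I/\sqrt d)^{\otimes(k-1)/2}$. Then $\alpha=d^{-(k-1)/4}\ge8\omega d^{-1/4}$, and (16) gives $\rho(u')\ge\rho_0$.
- For even $k$, (17) gives $\rho(u)\ge d^{-1/2}$ with constant probability. Take $A=u\otimes(I/\sqrt d)^{\otimes(k-2)/2}$. Then $\alpha=d^{-(k-2)/4}\rho(u)\ge8\omega\rho(u)$, so $\lceil\log_2d\rceil$ steps reach $1/4$. ∎

Let $\operatorname{dist}(u,w)=\|u-w\|$. If $\sigma$ is even, minimize this also over the sign of $w$. A *tracking step* uses $n_1$ observations and replaces $u$ by the normalization of

$$V=u+\frac1{n_1\lambda\Phi'(1)}\sum_ty_t\,\sigma'(\langle u,x_t\rangle)\,(x_t-\langle u,x_t\rangle u).$$

This is minibatch SGD on the sphere for the correlation loss.

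**Lemma A.4 (tracking).** There is a constant $r_0>0$ with the following property. Suppose the distance to the current direction is $r\le r_0/2$ before a tracking step. With probability at least $1-e^{-d}$, it is at most $r/2+C\varepsilon$ afterwards.

**Proof.** For even $\sigma$, negate the path if necessary. Let $\rho=\langle u,w_t\rangle$. By Gaussian integration by parts, summand $t$ has mean $\lambda\Phi'(\rho)(w_t-\rho u)$. Moreover,

$$\Big\|u+\frac{\Phi'(\rho)}{\Phi'(1)}(w_t-\rho u)-w_t\Big\|\le\tfrac12\|u-w_t\|^2+\Big|1-\frac{\Phi'(\rho)}{\Phi'(1)}\Big|\,\|u-w_t\| .$$

By continuity of $\Phi'$, choose $r_0$ so that this is at most $\|u-w_t\|/4$ whenever $\|u-w_t\|\le r_0$.

The path moves at most $2\varepsilon$ during the batch. Since $\sigma'$ is bounded, the summands are sub-Gaussian in every direction. A union bound over a $1/2$-net of the sphere bounds the noise in $V$ by $C\sqrt{d/(n_1\lambda^2)}\le C\varepsilon$, with probability at least $1-e^{-d}$. So $V$ is within $r/4+C\varepsilon$ of the final direction. Normalization at most doubles this distance. ∎

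**Proof of Proposition 4.** The function $\Phi$ attains its maximum only at $1$, and also at $-1$ if $\sigma$ is even. Hence there is $\eta>0$ such that $\Phi(\langle u,w\rangle)\ge\Phi(1)-4\eta$ implies $\operatorname{dist}(u,w)\le r_0/2$.

*The learner.* It keeps a direction $\widehat w$, updates it by tracking steps, and forecasts $\lambda\sigma_{\widehat w}$. In parallel, it repeats the following round.

1. Run the search to obtain a candidate $u$.
2. On $n$ new observations, compute $T(u)=(n\lambda)^{-1}\sum_ty_t\sigma_u(x_t)$. Accept if $T(u)\ge\Phi(1)-2\eta$.
3. Apply $\lceil\log_2(1/\varepsilon)\rceil$ tracking steps to $u$. If it was accepted, replace $\widehat w$ by the result and start a new batch.

A round takes $O(\Lambda n+n_1\log(1/\varepsilon))\le1/\delta$ observations.

*Accuracy.* By Hoeffding's inequality, $T(u)$ is within $\eta$ of $n^{-1}\sum_t\Phi(\langle u,w_t\rangle)$, except with probability $e^{-d}$. When this holds, a successful search is accepted, and every accepted candidate is within $r_0/2$ of the current direction. Lemma A.4 then brings an accepted candidate within $C\varepsilon$ and keeps it there.

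Consider the last $J=\lceil e^{\ell_+}\log N\rceil$ complete rounds before the forecast. Their searches are independent, so all fail with probability at most $1/N$. The probability that any test or tracking step fails from the start of these rounds onward is at most

$$C(J+1)\delta^{-1}e^{-d}\le1/N,$$

because $\ell_+=o(d)$ and $N\le1/\delta\le d^a$. Outside these events, $\operatorname{dist}(\widehat w,w_{h+1})\le C\varepsilon$. By (7) and (8),

$$1-R^2/R_*^2\le C\varepsilon^2+C/N\le C'\varepsilon^2 .$$

The warm-start claim follows from Lemma A.4 and a union bound over at most $e^{d/2}$ steps.

*Resources.* The learner stores a periodic counter and $O(1)$ vectors. Each $\mathbf H_k(x)[A]$ used above is a combination of $x$ and $u$, with coefficients polynomial in $\|x\|^2$ and $\langle u,x\rangle$. So an update takes $O(d)$ operations, counting evaluations of $\sigma$ and $\sigma'$ as unit cost.

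Store all vectors on a grid of mesh $d^{-C}$ and normalize directions when they are used. For large $C$, rounding adds an arbitrarily small inverse power of $d$ to each noise term and initial overlap. The estimates above absorb this error. Clip the registers at a large power of $d$. Clipping can occur only in a batch with some $\|x_t\|>d$. This has probability at most $e^{-d}$ per date and joins the same union bound. The state therefore takes $O(d\log d)$ bits. ∎

**Remark A.5 (exhaustive search).** Let $N/d\to\infty$. Maximize $T(u)$ over an $\eta$-net of the sphere, using the last $n=C_\eta d/\lambda^2$ observations. The path moves $o(1)$ in this window. By Hoeffding's inequality and a union bound, the maximizer has $\Phi(\langle u,w_{h+1}\rangle)\ge\Phi(1)-C\eta$ with probability $1-o(1)$. For small $\eta$, its score exceeds $R_*^2/2$.

**Proof of Proposition 5.** Use the anchor path with all anchors except $v_1=w_{h+1}$ fixed. At most $\tau_0$ observations depend on $v_1$, and each has Kullback–Leibler divergence at most $\lambda^2$ from $Q$. So the mutual information between $v_1$ and the data is at most $5N$.

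For $\|f\|_2\le1$, the map $v\mapsto\langle f,\sigma_v\rangle$ is $C$-Lipschitz by (7). Its mean has absolute value at most $(\operatorname E\Phi(\langle v,v'\rangle))^{1/2}\le d^{-1/2}$, where $v,v'$ are independent and uniform. Concentration on the sphere gives $\operatorname E_{\mathsf U}\exp(cd\langle f,\sigma_v\rangle^2)\le2$. The Donsker–Varadhan inequality and (8) now give $R^2\le C\lambda^2(N+1)/d$.

For the second claim, let $r=c_2(d/N)^{1/3}$ with $c_2$ small. Choose $e^{cd}$ unit vectors at geodesic distance $r$ from a fixed vector $v$, pairwise at least $r/4$ apart. For each, take the path that rests at $v$ and moves to it during the last $\lceil r/\delta\rceil$ steps.

At most $r/\delta$ training observations differ in law from those of the constant path. By (7), each has divergence at most $C\lambda^2r^2$. The total is at most $CNr^3=Cc_2^3d$. The final regression functions are $c\lambda r$ apart in $L^2$, again by (7). For small $c_2$, Fano's inequality and (8) give $R_*^2-R^2\ge c\lambda^2r^2$ on one of these paths. ∎

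### A.4 Batch refits

**Proof of Proposition 6.** Use the anchor path, and let $\operatorname E_w$ average over it with the covariates fixed. Put $a_t=\lambda\sigma_{w_t}(x_t)$ and $a^S=\prod_{t\in S}a_t$. All sets $S,T$ below are sets of at most $D$ training dates.

*Step 1: reduction to cumulants.* Write the forecast as $f=\sum_Tc_T\prod_{t\in T}y_t$. Define

$$g_S=\sum_{T\supseteq S}c_T\operatorname E_wa^{T\setminus S},$$

and define $\kappa_S$ recursively by

$$\operatorname E_w[a_{h+1}a^T]=\sum_{S\subseteq T}\kappa_S\operatorname E_wa^{T\setminus S}. \tag{18}$$

Given the covariates and the path, the variables $y_t-a_t$ are independent and centered, with variance at least $1/2$. Expand $f$ in their products and apply Jensen's inequality over the path. This gives $\operatorname Ef^2\ge\sum_S2^{-|S|}\operatorname Eg_S^2$. By (18), $\operatorname E[fy_{h+1}]=\sum_S\operatorname E[\kappa_Sg_S]$. Completing squares,

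$$R^2=2\operatorname E[fy_{h+1}]-\operatorname Ef^2\le\sum_S2^{|S|}\operatorname E\kappa_S^2 . \tag{19}$$

*Step 2: a normed algebra.* Consider families $p=(p_S)$ in which $p_S$ is a function of $(x_t)_{t\in S}$. Define

$$(pp')_S=\sum_{T\subseteq S}p_T\,p'_{S\setminus T},\qquad|p|_j^2=\sum_{|S|=j}\operatorname Ep_S^2,\qquad\|p\|_\star=\sum_{j=0}^D\frac{(2D)^{j/2}}{\sqrt{j!}}\,|p|_j .$$

The product is commutative and associative, and every family with $p_\emptyset=1$ is invertible. If $p$ and $p'$ are homogeneous of degrees $i$ and $j$, then Cauchy–Schwarz and independence give $|pp'|_{i+j}^2\le\binom{i+j}i|p|_i^2|p'|_j^2$. Hence $\|pp'\|_\star\le\|p\|_\star\|p'\|_\star$. This remains true if one factor also depends on $x_{h+1}$. Since $j!\le D^j$, the right side of (19) is at most $\|\kappa\|_\star^2$.

*Step 3: runs of blocks.* Let $X_b$ have coefficient $a^S$ for nonempty $S\subseteq I_b$, and zero otherwise. Set

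$$W_{b,i}=\operatorname E_w[X_b\cdots X_{b+i-1}],\qquad W_i'=\operatorname E_w[a_{h+1}X_1\cdots X_i].$$

Let $w'$ be an independent copy of the path, and put $\Phi_t=\Phi(\langle w_t,w_t'\rangle)$. Fix sizes $j_b\ge1$ on a run of blocks, and sum over the sets $S$ in that run with these sizes:

$$\sum_{S:\,|S\cap I_b|=j_b}\operatorname E(\operatorname E_wa^S)^2=\operatorname E_{w,w'}\prod_b\ \sum_{S_b\subseteq I_b,\ |S_b|=j_b}\ \prod_{t\in S_b}\lambda^2\Phi_t .$$

The factors with even $b$ are independent, and so are those with odd $b$. By Cauchy–Schwarz, the expectation is at most the product of their $L^2$ norms.

For even $r$, we have $\operatorname E\langle w_t,w_t'\rangle^r\le(r/d)^{r/2}$. By Hölder's inequality, a factor with $j_b=j$ therefore has $L^2$ norm at most $(\tau_0\lambda^2)^j(2kj/d)^{kj/2}/j!$. Sum over the sizes, using $(\sum_bj_b)!\ge\prod_bj_b!$ and $j!\ge(j/e)^j$. This gives $\|W_{b,i}\|_\star\le\vartheta^i$, where

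$$\vartheta=\sum_{j=1}^D\big(CDNj^{k/2-2}d^{-k/2}\big)^{j/2}\le\tfrac18$$

by the hypothesis. For $W_i'$ there is one more factor, $\lambda^2\Phi_{h+1}$, which we group with the even blocks. Thus $\|W_i'\|_\star\le C\lambda d^{-k/4}8^{-i}$.

*Step 4: a bound uniform in $h$.* Let $Z_b=\operatorname E_w\prod_{b'\ge b}(1+X_{b'})$ and $P_b=Z_{b+1}Z_b^{-1}$. Beyond the window, $X_b=0$ and $P_b=1$.

Expand the product according to the first block that contributes the factor $1$. The blocks on either side of it depend on disjoint anchors. Hence $Z_b=\sum_{i\ge0}W_{b,i}Z_{b+i+1}$, with $W_{b,0}=1$, and

$$P_b=\Big(1+\sum_{i\ge1}W_{b,i}\,P_{b+1}\cdots P_{b+i}\Big)^{-1}.$$

If $\|P_{b'}\|_\star\le2$ for all $b'>b$, the sum has norm at most $\sum_{i\ge1}4^{-i}=1/3$. The Neumann series then gives $\|P_b\|_\star\le2$. By downward induction, this bound holds for every $b$.

The same expansion turns (18) into $\kappa Z_1=\sum_{i\ge0}W_i'Z_{i+2}$. Therefore

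$$\|\kappa\|_\star=\Big\|\sum_{i\ge0}W_i'\,P_1\cdots P_{i+1}\Big\|_\star\le C\lambda d^{-k/4}\sum_{i\ge0}8^{-i}2^{i+1}\le3C\lambda d^{-k/4}.$$

Together with (19), this proves (6). ∎
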